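# False positive rates of multi-sample scans with discontinuous scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-sample scan applies a score function $g$ to standardized window sums, adds the scores over $N$ aligned sequences, and maximizes over windows. Siegmund, Yakir and Zhang (2011) approximated its false positive probability for smooth $g$, with the threshold and the window lengths proportional to $N$. We prove an asymptotically exact formula that allows a fixed, nonnegative $g$ of at most quadratic growth to have corners and finitely many jumps. Hard thresholding and exceedance counts are thus included. The formula covers moderate deviations and a range of large deviations, with no upper bound on the length of the windows or of the sequences. We assume independent, identically distributed sub-Gaussian observations with known mean and variance, and a bounded density unless $g$ is smooth. The ratio of the longest to the shortest window must stay away from one, and for nonnormal data the shortest window must grow at a specified rate. For continuous $g$ the earlier correction for overlapping windows remains valid. With jumps, it is replaced by a constant of a fractional Gaussian field or of a Poisson system of random walks, and the window length at which overlap begins to matter is squared.

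## 1. Introduction

An inherited copy number variant shifts the measured intensity over the same stretch of a chromosome in everyone who carries it. It is therefore natural to combine evidence across individuals before searching along the genome. Zhang et al. (2010) did this by adding squared standardized window sums. Siegmund, Yakir and Zhang (2011) replaced the square by a general function $g$, chosen to suppress the contribution of noncarriers.

Their main result, equation (3.3) of that paper, is an asymptotic formula for the false positive probability. It assumes that $g$ is smooth, that the threshold and all window lengths are of the order of the number $N$ of sequences, and that the sequence length is subexponential in $N$. The derivation is informal, with technical points referred to Siegmund, Yakir and Zhang (2010). Yakir (2013) gives a book-length account of the method, with a chapter on this application, and Xie and Siegmund (2013) give a sequential version.

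Many later procedures use discontinuous scores. Cho and Fryzlewicz (2015) and Liu, Gao and Samworth (2021) add hard-thresholded statistics, while the scans of Jeng, Cai and Li (2013) and Chan and Walther (2015) are built from exceedance counts. That work concerns consistency, rates and detection boundaries. Yan, Zhuang and Feng (2026) obtain null limit laws for sums of the largest squared CUSUM statistics, but when a fixed fraction is retained their statistic linearizes to a continuous score. Dębicki et al. (2015) treat order statistics of a fixed number of stationary processes at a high level. We know of no exact tail asymptotics for the interval scan with a discontinuous score and $N\to\infty$.

The main result below supplies them. The difficulty is that the existing formula rests on a Taylor expansion of $g$, in which every sequence responds slightly to a small movement of the window. When $g$ has a jump, the response is dominated by the few sequences that cross it. The proof also covers continuous $g$, and removes the proportionality and subexponentiality assumptions, subject to conditions (3.1) and (3.2). This matters because under those two assumptions the significance level is exponentially small, so tests of fixed level are excluded.

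Section 2 describes the model and the scores. Section 3 states the theorem and its consequences for normal data, and Section 4 discusses its limitations. The proof is in Appendices A and B.

## 2. Model and scan statistics

### 2.1. The null model

Let $y_{it}$, $1\le i\le N$, $t\in\mathbb Z$, be independent copies of a variable $y$ with mean 0 and variance 1. For a window of integers $J=(s,t]$, of length $|J|=t-s$, put
$$
Z_i(J)=|J|^{-1/2}\sum_{j\in J}y_{ij},\qquad G(J)=\sum_{i=1}^N g(Z_i(J)).
$$
The scan runs over
$$
\mathcal D=\{(s,t]:1\le s<t\le T,\ T_0\le t-s\le T_1\}.
$$
Given a threshold $x$ and a set $B$ of windows, write $\mathcal A_B=\{\max_{J\in B}G(J)\ge x\}$. The significance level is $\mathrm P(\mathcal A_{\mathcal D})$.

### 2.2. Smooth and thresholded scores

The law of $y$ and the function $g$ are fixed, and satisfy the following conditions.

**(C1)** For some $\kappa\ge1$, $\mathrm Ee^{uy}\le e^{\kappa u^2/2}$ for all real $u$.

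**(C2)** The function $g$ is nonnegative and nonconstant, and
$$
g(z)=g_0(z)+\sum_{k=1}^m\Delta_k1\{z\ge z_k\}.
$$
Here $m\ge0$, the $z_k$ are distinct, $\Delta_k\ne0$, and $g_0$ is locally Lipschitz with $|\dot g_0(z)|\le C(1+|z|)$ almost everywhere.

**(C3)** Either $y$ has a bounded density, or $g$ has five continuous derivatives of polynomial growth.

The mixture score $\log(1-p_0+p_0e^{z^2/2})$ satisfies the second alternative in (C3). The first allows the soft threshold $(z^2-b^2)_+$, the hard threshold $z^21\{|z|\ge b\}$ and the count $1\{|z|\ge b\}$. Values at the jump points are immaterial.

## 3. Asymptotics of the significance level

Let $Z_\tau$ have the law of $Z_1(J)$ for $|J|=\tau$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$
\psi_\tau(\theta)=\log\mathrm Ee^{\theta g(Z_\tau)},\qquad \psi(\theta)=\log\int e^{\theta g}\varphi,\qquad \varphi_\theta=e^{\theta g-\psi(\theta)}\varphi .
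$$
Fix $\epsilon_0>0$, and fix $\bar\theta>0$ with $2\kappa\bar\theta\limsup_{|z|\to\infty}g(z)/z^2<1$. For bounded $g$ any $\bar\theta$ will do. For the mixture score with normal data, any $\bar\theta<1$ will do. We consider sequences of scans such that
$$
x=N\dot\psi(\theta),\quad 0<\theta\le\bar\theta,\quad n:=N\theta^2\to\infty,\quad (1+\epsilon_0)T_0\le T_1<T, \tag{3.1}
$$
$$
\theta^2T_0\to\infty\quad\text{unless $y$ is normal}. \tag{3.2}
$$
Up to constants, $n$ is the square of the standardized threshold. For normal data $T_0=1$ is allowed. Put
$$
\alpha=\begin{cases}1,&m=0,\\ 1/2,&m\ge1,\end{cases}\qquad \tau_*=n^{1/\alpha}.
$$

Let $\theta_\tau$ solve $\dot\psi_\tau(\theta_\tau)=x/N$, let $I_\tau=\theta_\tau x/N-\psi_\tau(\theta_\tau)$, and set
$$
p_\tau=e^{-NI_\tau}\{2\pi N\ddot\psi_\tau(\theta_\tau)\}^{-1/2}\theta_\tau^{-1}. \tag{3.3}
$$
The *lattice case* is that in which $g$ takes values in a set $g_*+\omega\mathbb Z$, with $\omega>0$ maximal. In that case we take $x\in Ng_*+\omega\mathbb Z$ and replace the last factor in (3.3) by $\omega/(1-e^{-\omega\theta_\tau})$.

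The correction for overlap is defined through a field $L=L_\tau$ indexed by $h=(u,v)\in\mathbb Z^2$, the displacement of the two endpoints. Write $|h|=|u|+|v|$. Let $D(h)=S'(v)-S(u)$, where $S$ and $S'$ are independent two-sided random walks, vanishing at 0, with increments distributed as $y$. Every sequence of scans has a subsequence in one of three cases.

**Case I: $m=0$.** The field $L$ is Gaussian, with $L(0)=0$,
$$
\mathrm EL(h)=-\Gamma(h)/2,\qquad \operatorname{var}\{L(h)-L(h')\}=\Gamma(h-h'),
$$
where
$$
\Gamma(h)=2\mu(\theta)(N/\tau)|h|,\qquad \mu(\theta)=\tfrac12\theta^2\int\dot g^2\varphi_\theta .
$$

**Case II: $m\ge1$ and $\theta\to0$.** The field is Gaussian as in Case I, but with
$$
\Gamma(h)=\beta\tau^{-1/2}\,\mathrm E|D(h)|,\qquad \beta=n\sum_k\Delta_k^2\varphi(z_k).
$$
It exists because $|a-b|=\int(1\{z\le a\}-1\{z\le b\})^2dz$.

**Case III: $m\ge1$ and $\theta$ is bounded away from 0.** Let $w_k(\zeta)$ equal $w_k^+$ for $\zeta\ge0$ and $w_k^-$ for $\zeta<0$, where $w_k^\pm=N\tau^{-1/2}\varphi_\theta(z_k\pm)$. Let the $\Pi_k$ be independent Poisson processes on $\mathbb R$ with intensities $w_k$, each point being marked by its own independent copy of $D$. Then
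$$
L(h)=\theta\sum_k\Delta_k\sum_{(\zeta,D)\in\Pi_k}\big[1\{\zeta+D(h)\ge0\}-1\{\zeta\ge0\}\big].
$$

In all three cases define
$$
\Theta_\tau=\mathrm E\Big[\max_{h\in\mathbb Z^2}e^{L(h)}\Big/\sum_{h\in\mathbb Z^2}e^{L(h)}\Big].
$$

**Theorem 1.** *Assume (C1)–(C3), (3.1) and (3.2). In each of Cases I–III, $\mathrm P\{G(J)\ge x\}\sim p_{|J|}$ uniformly on $\mathcal D$, and*
$$
\mathrm P\Big(\max_{J\in\mathcal D}G(J)\ge x\Big)\sim1-e^{-\lambda},\qquad \lambda=\sum_{\tau=T_0}^{T_1}(T-\tau)\,p_\tau\,\Theta_\tau . \tag{3.4}
$$
*There are positive constants $c,C$, not depending on $N$ or $\tau$, such that*
$$
c\min(1,\tau_*/\tau)^2\le\Theta_\tau\le C\min(1,\tau_*/\tau)^2, \tag{3.5}
$$
$$
\tfrac14e^{-C(\tau_*/\tau)^\alpha}\le1-\Theta_\tau\le Ce^{-c(\tau_*/\tau)^\alpha}. \tag{3.6}
$$
*In Case I,*
$$
\Theta_\tau=a^2\nu^2(\sqrt{2a}),\qquad a=\mu(\theta)N/\tau, \tag{3.7}
$$
*where $\nu(z)=2z^{-2}\exp\{-2\sum_{j\ge1}j^{-1}\Phi(-z\sqrt j/2)\}$.*

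**Remarks.** (i) The ratio of the two sides of (3.4) tends to one however small or large $\lambda$ is.

(ii) In the regime of Siegmund, Yakir and Zhang (2011), $\lambda\to0$, and (3.4) with (3.7) is their formula. They compute $\mu$ with $\theta_\tau$ and $\psi_\tau$, which by Lemma 1 makes no asymptotic difference. Thus the form of the answer in Case I is theirs. What is added in that case is the range of validity and a proof under explicit conditions.

(iii) For normal data in Case II, $\Gamma$ is proportional to $(|u|+|v|)^{1/2}$. The contributions of the two endpoints are then dependent, and the argument that gives a square in (3.7) does not apply.

(iv) In Case III, $L$ is a weighted current of independent particles across the origin. The connection between such currents and fluctuations of exponent $1/4$ goes back to Harris (1965) and Dürr, Goldstein and Lebowitz (1985). For step initial densities, see Derrida and Gerschenfeld (2009).

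### 3.1. Consequences in the normal case

For normal data $p_\tau=p$ does not depend on $\tau$, and the Bonferroni bound is asymptotic to $|\mathcal D|p$.

**Corollary 1.** *Suppose that the assumptions of Theorem 1 hold and $y$ is normal.*

*(a) $\lambda\sim|\mathcal D|p$ if and only if $T_1=o(\tau_*)$.*

*(b) If $T_0/\tau_*\to0$ and $T_1/\tau_*\to\infty$, then $\lambda\asymp Tp\,n$ for continuous $g$, and $\lambda\asymp Tp\,n^2$ if $g$ has a jump. In Case II there is a universal constant $\mathcal K\in(0,\infty)$ such that*
$$
\lambda\sim\mathcal K\,Tp\,\Big\{N\theta^2\sum_k\Delta_k^2\varphi(z_k)\Big\}^2 .
$$

*Proof.* At least one eighth of the windows in $\mathcal D$ have length at least $T_1/2$, so (a) follows from (3.6). Summing (3.5) gives the orders in (b).

In Case II, $\Theta_\tau=\Theta^*(\tau/\beta^2)$, where $\Theta^*(t)$ corresponds to $\Gamma(h)=\{2|h|/(\pi t)\}^{1/2}$. By Lemma 6, $\Theta^*$ is a locally uniform limit of continuous functions. Dominated convergence, using (3.5), gives the result with $\mathcal K=\int_0^\infty\Theta^*(t)\,dt$. ∎

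Neither obvious adaptation of the smooth formula handles a jump. Using the almost everywhere derivative in $\mu$ gives zero for a count. Smoothing the jump ever more sharply sends $\mu$ to infinity and gives the Bonferroni bound, which exceeds $\lambda$ by an unbounded factor when $T_1/n^2\to\infty$.

## 4. Discussion

A discontinuous score makes neighboring windows decorrelate faster. In the setting of Corollary 1(b), the effective number of tests per location rises from order $n$ to order $n^2$. With jumps, the local field also involves the law of $y$ through $D$, whereas for continuous scores it does not.

The theorem gives no rate of convergence, and we have not examined its finite-sample accuracy. The constants in Cases II and III are expectations of bounded functionals of explicit fields, and we have no closed form for them. Scores that change with $N$, estimated means and variances, and discontinuous scores with lattice observations are not covered.

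## Appendix A: Proof of Theorem 1

The outline is the double sum method of Pickands (1969), followed by Poisson approximation. For single-sequence analogues, see Siegmund and Venkatraman (1995) and Kabluchko and Wang (2014). The exponential change of measure is that of Siegmund, Yakir and Zhang (2011), and Lemma 5 plays the role of the localization theorem in their 2010 paper.

Here we assume that $y$ has a bounded density. Appendix B treats the other alternative in (C3). The letters $c,C$ denote positive constants, and inequalities are asserted for large $n$. Limits are proved along arbitrary sequences of windows, so they are uniform.

Fix $\theta'>\bar\theta$ and $q>1$ such that $q\theta'$ still satisfies the condition imposed on $\bar\theta$. Let $U=\sum a_jy_j$ with $\sum a_j^2\le1$, where the $y_j$ are independent and each is a copy of $y$ or standard normal. Then $\mathrm P(|U|>z)\le2e^{-z^2/(2\kappa)}$, and hence
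$$
\mathrm E\big[(1+|U|)^re^{q\theta'g(U)}\big]\le C_r\qquad(r\ge0). \tag{A.1}
$$

### A.1. Dependence on the window length

**Lemma 1.** *For $0\le\vartheta\le\theta'$ and all $\tau,\tau'$,*
$$
|\psi_\tau(\vartheta)-\psi_{\tau'}(\vartheta)|\le C\vartheta\,|\tau^{-1/2}-\tau'^{-1/2}|. \tag{A.2}
$$
*For $\tau,\tau'\ge T_0$ we have $\theta_\tau\sim\theta$, $p_\tau\le e^{-cn}$, and*
$$
p_{\tau'}\sim p_\tau\quad\text{if }|\tau'-\tau|=O(\tau/n),\text{ or if }\tau,\tau'\ge n^2T_0. \tag{A.3}
$$

*Proof.* For normal $y$ only the bound on $p_\tau$ needs proof. Otherwise let $f_\tau$ be the density of $Z_\tau$. Since $y$ has all moments and a bounded density, the Edgeworth theorem [Feller (1971), Section XVI.2] gives, for every $k$,
$$
f_\tau=\varphi\Big(1+\sum_{j\le k}P_j\tau^{-j/2}\Big)+r_\tau,\qquad\sup|r_\tau|=o(\tau^{-k/2}),
$$
with fixed polynomials $P_j$. Put $w=(1+g)^2e^{\theta'g}$. By (A.1), $\int|r_\tau|w^q(1+z^2)^q\le C$, so Hölder's inequality gives $\int|r_\tau|w\le C\sup|r_\tau|^{1-1/q}$. Taking $k$ large, we obtain $\int|f_{\tau+1}-f_\tau|w\le C\tau^{-3/2}$. Summation and the inequality $0\le e^{\vartheta g}-1\le\vartheta w$ give (A.2). Summation also gives
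$$
|\dot\psi_\tau-\dot\psi|+|\ddot\psi_\tau-\ddot\psi|\le C\tau^{-1/2}\quad\text{on }[0,\theta']. \tag{A.4}
$$

Since $\ddot\psi\ge c$ on this interval, $\theta_\tau$ exists and $\theta_\tau-\theta=O(\tau^{-1/2})=o(\theta)$. As $I_\tau=\max_{0\le\vartheta\le\theta'}\{\vartheta x/N-\psi_\tau(\vartheta)\}$, (A.2) yields, for $\tau\le\tau'$,
$$
N|I_\tau-I_{\tau'}|\le Cn(\theta^2\tau)^{-1/2}\min\{1,(\tau'-\tau)/\tau\}.
$$
With (3.2) this proves (A.3). Finally, for normal and nonnormal $y$ alike, $I_\tau=\int_0^{\theta_\tau}\vartheta\ddot\psi_\tau(\vartheta)\,d\vartheta\ge c\theta^2$. ∎

### A.2. The local field

Fix $J=(s,t]$ of length $\tau\ge T_0$, and write $J+h=(s+u,t+v]$ and $\tau_h=|J+h|$. Let $B\ni0$ be a set of displacements, identified with the corresponding windows, such that
$$
|h|\le\delta\tau\ \text{ on }B,\qquad n\delta^\alpha=O(1). \tag{A.5}
$$
Constants may depend on the bound in (A.5). Let $\vartheta\sim\theta$, and let $\tilde{\mathrm P}$ have density $\exp\{\vartheta G(J)-N\psi_\tau(\vartheta)\}$ with respect to $\mathrm P$. The rows remain independent and identically distributed. For a set $R$ of rows put
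$$
\eta_i(h)=\vartheta\{g(Z_i(J+h))-g(Z_i(J))\},\qquad Y_R=\sum_{i\in R}\eta_i,\qquad M_R=\max_B|Y_R|.
$$
We omit $R$ when it contains all rows. For finite $B$ let $H(B)=\mathrm E\max_Be^{L_\tau}$.

**Lemma 2.** *For each fixed $a>0$,*
$$
\tilde{\mathrm E}e^{aM_R}\le C_a,\qquad \tilde{\mathrm E}M_R^2\le C|R|/N+o(1),\qquad \mathrm Ee^{a\max_B|L|}\le C_a .
$$

*Proof.* Here and in Lemma 3 the case $B=\{0\}$ is trivial. We therefore assume $\delta\tau\ge1$, so that $\delta\to0$ and $\tau\to\infty$.

*One row.* Drop the index $i$, write $Z=Z(J)$, and split $\eta=\eta^0+\eta^1$ into the contributions of $g_0$ and of the jumps. We have
$$
Z(J+h)=(\tau/\tau_h)^{1/2}\{Z+\tau^{-1/2}D(h)\}.
$$
Here $D$ is a function of the observations $\mathcal E$ within distance $\delta\tau$ of $s$ or $t$, and under $\mathrm P$ it has on $B$ the law given in Section 3. Put $\zeta_k=\sqrt\tau(Z-z_k)$ and $D_k(h)=D(h)-z_k(\sqrt{\tau_h}-\sqrt\tau)$. Then
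$$
Z(J+h)\ge z_k\iff\zeta_k+D_k(h)\ge0,\qquad |D_k-D|\le\gamma:=\delta\sqrt\tau\max_k|z_k| .
$$
Let $D^*=\max_B|D|$ and $\rho=\tau^{-1/2}(D^*+\gamma)$.

Let $b\subset B$ have diameter at most $d\tau$, where $d\le4\delta$, and let $\operatorname{osc}_b$ denote maximum minus minimum over $b$. Doob's inequality gives $\|\operatorname{osc}_bD\|_r\le C\sqrt{rd\tau}$ for $r\ge1$. By (A.1) and Hölder's inequality, this bound and $\|Z\|_r\le C\sqrt r$ also hold under $\tilde{\mathrm P}$. Thus, under $\tilde{\mathrm P}$,
$$
\|\operatorname{osc}_b\eta^0\|_r\le Cr\theta\sqrt d. \tag{A.6}
$$

The observations in $J$ outside $\mathcal E$ form a fraction $1-O(\delta)$ of $J$. Hence the $\mathrm P$-conditional density $f$ of $Z$ given $\mathcal E$ is bounded, and $\sup|f-\varphi|\to0$ in probability. Under $\tilde{\mathrm P}$, the law of $(Z,\mathcal E)$ is $\tilde f(z)\,dz\,d\mathrm P$, where $\tilde f=e^{\vartheta g-\psi_\tau(\vartheta)}f$.

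The $k$th indicator varies on $b$ only if $Z$ lies in an $\mathcal E$-measurable interval of length $\tau^{-1/2}\operatorname{osc}_bD_k$, within distance $\rho$ of $z_k$. On that interval $\tilde f\le Ce^{C\rho^2}$. Each fixed moment of this bound is bounded, because $\|\rho\|_r\le C\sqrt{r\delta}$. By the Cauchy–Schwarz inequality,
$$
\operatorname{osc}_b\eta^1\le C\theta,\qquad\tilde{\mathrm P}(\operatorname{osc}_b\eta^1\ne0)\le C\sqrt d. \tag{A.7}
$$

*Case III.* Here $N\sqrt\delta=O(1)$, so (A.6) and (A.7) give $\tilde{\mathrm E}e^{a\operatorname{osc}_B\eta}\le1+C_a/N$. Therefore $\tilde{\mathrm E}e^{aM_R}\le e^{C_a|R|/N}$, which proves the first two assertions. For the third, $\max_B|L|$ is at most a constant times the number of points with $|\zeta|\le D^*$. That number is Poisson with bounded mean.

*Means in Cases I and II.* By (A.6) and (A.7), $N\tilde{\mathrm E}\eta(h)^2\le C$ and $N\tilde{\mathrm E}|\eta(h)|^3e^{|\eta(h)|}\to0$. Moreover,
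$$
N\log\tilde{\mathrm E}e^{\eta(h)}=N\{\psi_{\tau_h}(\vartheta)-\psi_\tau(\vartheta)\}\to0,
$$
since this vanishes for normal $y$ and is $O\{n\delta(\theta^2\tau)^{-1/2}\}$ otherwise. Expanding the exponential gives
$$
N\tilde{\mathrm E}\eta(h)=-\tfrac12N\tilde{\mathrm E}\eta(h)^2+o(1). \tag{A.8}
$$

*Chaining.* Dyadic subdivision gives nested partitions of $B$ into at most $4^j$ pieces of diameter at most $d_j\tau$, where $d_j=4\delta2^{-j}$. Let $\pi_jh$ be a representative of the piece containing $h$, with $\pi_0h=0$. A bar denotes centering, and $\epsilon=|R|/N$.

We use Bernstein's inequality in moment form [Boucheron, Lugosi and Massart (2013), Chapter 2]. If $k$ independent centered variables have $r$th absolute moments at most $r!\,v\,b_0^{r-2}$ for all integers $r\ge2$, then their sum has $L^r$ norm at most $C(\sqrt{rkv}+rb_0)$. For a link from $\pi_jh$ to $\pi_{j+1}h$ we may take
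$$
(v,b_0)=(C\theta^2d_j,\ C\theta\sqrt{d_j})\ \text{ for }\eta^0,\qquad (v,b_0)=(C\theta^2\sqrt{d_j},\ C\theta)\ \text{ for }\eta^1 .
$$
The $L^r$ norm of a maximum of $4^{j+1}$ variables is at most $C$ times their largest $L^{r+j}$ norm. Summing over links gives, in all three cases,
$$
\big\|\max_h|\bar Y^0_R(h)-\bar Y^0_R(\pi_jh)|\big\|_r\le C\sqrt{r\epsilon n\delta}\,2^{-j/8}+Cr\sqrt\delta. \tag{A.9}
$$

For $\eta^1$ in Case II, stop at level $j_*=\lceil4\log_2(1/\theta)\rceil$. The links from level $j$ to level $j_*$ contribute at most $C\sqrt{r\epsilon}\,2^{-j/8}+Cr\theta j_*^2$. On a piece of level $j_*$, the number of rows whose $\eta^1$ varies is binomial with mean at most $CN\sqrt\delta\,\theta^2\le C$. The largest oscillation of $\bar Y_R^1$ on these pieces thus has $L^r$ norm at most $C\theta(r+j_*)$. Since $\theta j_*^2\to0$, in Cases I and II we have, for fixed $j$,
$$
\big\|\max_h|\bar Y_R(h)-\bar Y_R(\pi_jh)|\big\|_r\le C\sqrt{r\epsilon}\,2^{-j/8}+r\,o(1), \tag{A.10}
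$$
where $o(1)$ does not depend on $r$.

Take $j=0$, note that $|\tilde{\mathrm E}Y_R(h)|\le C\epsilon$ by (A.8), and expand $e^{aM_R}$ in powers. This proves the first two assertions. Since $\Gamma(h)\le Cn(|h|/\tau)^\alpha$, the same chaining gives (A.10) for $\bar L$ with $\epsilon=1$, and hence the third. ∎

**Lemma 3.** $\tilde{\mathrm E}\max_Be^{Y}=H(B)+o(1)$.

*Proof.* Dominated convergence gives $\mathrm E\int(\varphi_\theta-\tilde f)_+\to0$. So the $\tilde{\mathrm P}$-law of $(Z,\mathcal E)$ is within $o(1)$, in total variation, of the product of $\varphi_\theta$ and the null law of $\mathcal E$. We call this *asymptotic independence*. Dominated convergence also gives
$$
\varpi:=\max_{k,\pm}\ \sup_{0<\pm(z-z_k)\le\rho}|\tilde f(z)-\varphi_\theta(z_k\pm)|\to0\quad\text{in }L^2(\mathrm P). \tag{A.11}
$$

Next, under $\tilde{\mathrm P}$,
$$
\|\eta^0(h)-\vartheta\dot g_0(Z)\tau^{-1/2}D(h)\|_2=o(\theta\sqrt\delta). \tag{A.12}
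$$
To see this, put $e=\tau^{-1/2}D(h)$. Removing the factor $(\tau/\tau_h)^{1/2}$ costs $O(\theta\delta)$. The remaining error is $\vartheta e\int_0^1\{\dot g_0(Z+te)-\dot g_0(Z)\}\,dt$. The integral tends to zero in $\mathrm P$-probability, because $f$ is bounded and translation is continuous in $L^1_{\rm loc}$. All its moments are bounded, so (A.12) follows from Hölder's inequality.

*Cases I and II.* We claim that, uniformly on $B$,
$$
N\tilde{\mathrm E}\{\eta(h)-\eta(h')\}^2=\Gamma(h-h')+o(1). \tag{A.13}
$$
In Case I this follows from (A.12) and asymptotic independence, since $\dot g(Z)$ and $D^*/\sqrt{\delta\tau}$ have bounded moments under both laws.

In Case II, $\eta^0$ is negligible because $n\delta\to0$. The $\rho$-neighborhoods of the $z_k$ are disjoint except with probability $O(e^{-c/\delta})$. By (A.11), the probability that the $k$th indicator differs at $h$ and $h'$ is
$$
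\varphi(z_k)\tau^{-1/2}\mathrm E|D(h)-D(h')|+o(\sqrt\delta).
$$
As $D$ has stationary increments, (A.13) follows.

Fix $j$ and pass to a subsequence on which the covariance matrix of $L$ at the level $j$ representatives converges. By (A.8), (A.13) and Lyapunov's theorem, the maxima of $Y$ and of $L$ over these representatives have the same limit law. We also have $|\Gamma(h)-\Gamma(\pi_jh)|\le C2^{-j/4}$. So by (A.10), each of these maxima is within $C2^{-j/8}+o(1)$ in $L^2$ of the corresponding maximum over $B$. Lemma 2 supplies uniform integrability, and we let $j\to\infty$.

*Case III.* By (A.12) and asymptotic independence, $N\tilde{\mathrm E}\eta^0(h)=o(N\sqrt\delta)=o(1)$. With (A.9), this shows that $\max_B|Y^0|\to0$ in probability.

Put $\zeta^\pm_{ik}=\zeta_{ik}\pm\gamma\operatorname{sgn}\Delta_k$. Define $Y^\pm$ by the formula for $L$, using the points $\zeta_{ik}^\pm$, each marked by the field $D$ of row $i$. With probability $1-O(N\delta)\to1$, no $\zeta_{ik}$ lies in $[-\gamma,\gamma]$. On that event
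$$
Y^-\le(\theta/\vartheta)Y^1\le Y^+\quad\text{on }B .
$$

Only points with $|\zeta|\le D^*$ affect $Y^\pm$ or $L$ on $B$. By (A.11), the intensity measures of these marked points, for $Y^\pm$ and for $L$, differ in total variation by at most
$$
CN\tau^{-1/2}\,\mathrm E(D^*\varpi+\gamma)=o(N\sqrt\delta)+O(N\delta)=o(1).
$$
A row contributes such a point with probability $O(1/N)$, and more than one with probability $O(e^{-c/\delta})=o(1/N)$. Couple the contribution of each row with a Poisson process of the same intensity. The total error is $o(1)$, so both $\max_BY^+$ and $\max_BY^-$ are within $o(1)$ of $\max_BL$ in total variation. Apply the increasing bounded functions $z\mapsto\min(e^z,a)$, and let $a\to\infty$ using Lemma 2. ∎

### A.3. Separation of two windows

Let $\mathrm P_J$ be $\tilde{\mathrm P}$ with $\vartheta=\theta_{|J|}$. Write $\Lambda_J=d\mathrm P_J/d\mathrm P=\prod_i\Lambda_{J,i}$, with one factor for each row. Let $d(J,J')=|J\triangle J'|/|J\cup J'|$.

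**Lemma 4.** *For $J,J'\in\mathcal D$,* $\ \mathrm E(\Lambda_{J,1}\Lambda_{J',1})^{1/2}\le1-c\theta^2d(J,J')^\alpha$.

*Proof.* Assume $J\ne J'$ and $\tau=|J|\ge|J'|$. We may suppose that $\tau$ is large. For nonnormal $y$ this follows from (3.2), and for normal $y$ dilating both windows leaves the joint law unchanged.

For a small fixed $\delta_0$, choose $j=\min(|J\setminus J'|,\lfloor\delta_0\tau\rfloor)$ locations in $J\setminus J'$. Then $\delta:=j/\tau\ge c\,d(J,J')$. Both likelihood ratios are bounded below, since $g\ge0$. Conditioning on the observations at all other locations gives
$$
\begin{aligned}
1-\mathrm E(\Lambda_{J,1}\Lambda_{J',1})^{1/2}
&=\tfrac12\mathrm E(\Lambda_{J,1}^{1/2}-\Lambda_{J',1}^{1/2})^2
\ge c\operatorname{var}\log(\Lambda_{J,1}/\Lambda_{J',1})\\
&\ge c\theta^2\,\mathrm E\{g(U+\sqrt\delta Z')-g(U+\sqrt\delta Z'')\}^2 .
\end{aligned}
$$
Here $U,Z',Z''$ are independent, $U$ is distributed as $\sqrt{1-\delta}\,Z_{\tau-j}$, and $Z',Z''$ are distributed as $Z_j$.

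By the Paley–Zygmund and Chebyshev inequalities, there is a constant $A$ such that the event $\{|Z'|,|Z''|\le A,\ |Z'-Z''|\ge1\}$ has probability at least $c$. The density of $U$ is bounded below on any fixed bounded interval. Finally, for a suitable bounded interval $I$ and all small $|a|$,
$$
\int_I\{g(z+a)-g(z)\}^2dz\ge c|a|^{2\alpha}.
$$
For $m=0$ this follows from Fatou's lemma. For $m\ge1$, integrate over an interval of length $|a|$ adjacent to $z_1$. If $\delta_0$ is small, the last expectation is therefore at least $c\delta^\alpha$. ∎

### A.4. Exceedances near a given window

**Lemma 5.** *Under (A.5), for every $J'\in\mathcal D$,*
$$
\mathrm P(\mathcal A_B)=p_\tau\{H(B)+o(1)\}, \tag{A.14}
$$
$$
\mathrm P(\mathcal A_B,\ \Lambda_{J'}\ge\Lambda_J)\le Cp_\tau e^{-cn\,d(J,J')^\alpha}. \tag{A.15}
$$

*Proof.* Work under $\mathrm P_J$. Put
$$
X_R=\theta_\tau\sum_{i\in R}\{g(Z_i(J))-x/N\},\qquad \sigma^2=N\theta_\tau^2\ddot\psi_\tau(\theta_\tau)\asymp n,\qquad V=\max_BY .
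$$
Then $\mathcal A_B=\{X+V\ge0\}$ and $d\mathrm P=e^{-NI_\tau-X}d\mathrm P_J$.

*Splitting the rows.* Let $F$ be an event determined by at most $2N/3$ rows. The Berry–Esseen theorem, applied to the other rows, gives
$$
\sigma\mathrm P_J(j\le X<j+1,\ F)\le C\mathrm P_J(F).
$$
Divide the rows into halves $R_1,R_2$. For any $R'$ we have $M_{R'}\le M_{R'\cap R_1}+M_{R'\cap R_2}$. The preceding inequality and Lemma 2 then give
$$
\sigma\mathrm P_J(j\le X<j+1,\ M_{R'}\ge z)\le Ce^{-4z}\qquad(z\ge0).
$$
Taking the geometric mean of the two bounds and summing over $j\in\mathbb Z$, we get
$$
\sigma\mathrm E_J[e^{-X};X\ge-M_{R'},\,F]\le C\mathrm P_J(F)^{1/2}\sum_je^{-j-2(-j-1)_+}\le C\mathrm P_J(F)^{1/2}. \tag{A.16}
$$

If $\Lambda_{J'}\ge\Lambda_J$, then the same inequality holds for the product over one of the halves. By Markov's inequality for the square root of the ratio, and Lemma 4, each of these two events has $\mathrm P_J$-probability at most $e^{-cn\,d(J,J')^\alpha}$. Thus (A.16) proves (A.15).

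*A local limit estimate.* We use the theorems of Stone (1965) and Gnedenko in triangular array form; see Borovkov (2013), Section 8.7. Let $S_k$ be a sum of $k$ independent copies of a centered variable whose law may depend on $k$. Suppose its variance $v^2$ is bounded below, its third absolute moment is bounded, and the modulus of its characteristic function stays away from 1 on compact subsets of $(0,\infty)$. Then for fixed $b>0$, uniformly in $z$,
$$
v\sqrt k\,\mathrm P(z\le S_k<z+b)=b\,\varphi\{z/(v\sqrt k)\}+o(1).
$$
For variables in a translate of $\omega\mathbb Z$, the same holds with $b=\omega$ if the condition holds on compact subsets of $(0,2\pi/\omega)$.

These hypotheses are met here. The moments are bounded by (A.1). Along subsequences with $\theta\to\theta_\infty$, the $\mathrm P_J$-law of $g(Z_1(J))$ converges to the law of $g$ under $\varphi_{\theta_\infty}$. That law is nonlattice, or has maximal span $\omega$, according to the case.

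Let $K_0(z)=e^{-z}1\{z\ge0\}$. Sum the local estimate over intervals of length $\theta_\tau b$, and in the nonlattice case let $b\downarrow0$. If $|R|/N\to\epsilon>0$, this gives, uniformly in $z$,
$$
\sigma\mathrm E_JK_0(X_R+z)=\chi\,\epsilon^{-1/2}\varphi\{z/(\sigma\sqrt\epsilon)\}+o(1). \tag{A.17}
$$
Here $\chi=1$ in the nonlattice case. In the lattice case $\chi=\theta_\tau\omega/(1-e^{-\theta_\tau\omega})$, and $z$ is restricted so that $X_R+z\in\theta_\tau\omega\mathbb Z$. Note that $p_\tau=\chi\varphi(0)e^{-NI_\tau}/\sigma$.

*Proof of (A.14).* Fix $a>0$ and $0<\epsilon<1/2$. Let $R$ consist of the first $\lfloor\epsilon N\rfloor$ rows, and put $V'=\max_BY_{R^c}$ and $F=\{M_R>a\}$. Then $|V-V'|\le M_R$ and $\mathrm P_J(F)\le C\epsilon/a^2+o(1)$. Let $a'=a$, except in the lattice case, where $a'$ is $a$ rounded down to a multiple of $\theta_\tau\omega$. In either case $F=\{M_R>a'\}$.

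By (A.16), up to an error $C\sqrt\epsilon/a+o(1)$, the quantity $\sigma\mathrm E_J[e^{-X};X+V\ge0]$ lies between the two values
$$
\sigma\mathrm E_J\big[e^{V'\pm a'}K_0(X+V'\pm a')\big]
=\chi e^{\pm a'}\mathrm E_J\Big[e^{V'}\epsilon^{-1/2}\varphi\Big(\frac{X_{R^c}}{\sigma\sqrt\epsilon}\Big)\Big]+o(1). \tag{A.18}
$$
The equality follows by conditioning on the rows in $R^c$ and using (A.17), Lemma 2 and $\sigma\to\infty$.

For fixed real $t$, tilting by $e^{tX_{R^c}/\sigma}$ replaces $\theta_\tau$ on these rows by $\theta_\tau(1+t/\sigma)\sim\theta$. Lemmas 2 and 3, applied with $|R^c|$ rows, show that this changes the expectation of $e^{V'}$ by $o(1)$. Consequently
$$
\frac{\mathrm E_J[e^{V'}e^{tX_{R^c}/\sigma}]}{\mathrm E_Je^{V'}}\sim\mathrm E_Je^{tX_{R^c}/\sigma}\to e^{(1-\epsilon)t^2/2}.
$$
So $X_{R^c}/\sigma$ is asymptotically normal with variance $1-\epsilon$ under the law proportional to $e^{V'}d\mathrm P_J$. Convolving the two normal densities, we see that (A.18) equals $\chi\varphi(0)e^{\pm a'}\mathrm E_Je^{V'}+o(1)$.

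By Lemma 2, $|\mathrm E_Je^{V'}-\mathrm E_Je^V|\le C\sqrt\epsilon+o(1)$. Let $\epsilon\downarrow0$, then $a\downarrow0$, and apply Lemma 3. ∎

Taking $B=\{0\}$ proves the first assertion of Theorem 1.

### A.5. The constants

The representation of Pickands constants by a ratio of a maximum to a sum is due to Siegmund and Yakir (2000) and Dieker and Yakir (2014); see also Dębicki, Engelke and Hashorva (2017). We verify it for our fields. In this subsection $\tau$ may be any positive real number.

**Lemma 6.** *Relations (3.5)–(3.7) hold. If $K$ and $\ell$ are positive integers with $\tau/(2\tau_*)\le\ell\le1+\tau/\tau_*$, and $B$ is a square with $K\ell$ points on a side, then*
$$
0\le H(B)-|B|\Theta_\tau\le CK. \tag{A.19}
$$

*Proof.* Under the measure $e^{L(h)}d\mathrm P$, the field $L(h+\cdot)-L(h)$ has the original law of $L$. In Cases I and II this follows by computing the shifted Gaussian mean. In Case III, $w_k^+/w_k^-=e^{\theta\Delta_k}$, so
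$$
e^{L(h)}=\prod_k\prod_{\Pi_k}\frac{w_k(\zeta+D(h))}{w_k(\zeta)},
$$
and
$$
\mathrm E\int\{w_k(\zeta+D(h))-w_k(\zeta)\}\,d\zeta=(w_k^+-w_k^-)\mathrm ED(h)=0 .
$$
The tilted points are therefore Poisson with intensity $w_k(\zeta+D(h))$. The map $(\zeta,D)\mapsto(\zeta+D(h),\,D(h+\cdot)-D(h))$ restores the original marked intensity.

The quantity $-\log\mathrm Ee^{L(h)/2}$ equals $\Gamma(h)/8$ in Cases I and II, and $\frac12\sum_k\{(w_k^+)^{1/2}-(w_k^-)^{1/2}\}^2\mathrm E|D(h)|$ in Case III. Second and fourth moments give $\mathrm E|D(h)|\asymp|h|^{1/2}$. Thus in all cases
$$
-\log\mathrm Ee^{L(h)/2}\asymp(|h|\tau_*/\tau)^\alpha. \tag{A.20}
$$
In particular $\sum_he^{L(h)}<\infty$ almost surely. The shift property shows that $H$ is translation invariant and that
$$
H(B)=\sum_{h\in B}\mathrm E\Big[\max_{B-h}e^L\Big/\sum_{B-h}e^L\Big].
$$
By bounded convergence, $H(B)/|B|\to\Theta_\tau$ along growing squares. Subadditivity of $H$ then gives $|B|\Theta_\tau\le H(B)$ for every rectangle $B$.

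Let $b,b'$ be squares of side $\ell$ with lower left corners $h,h'$. Split according to which of $L(h)$ and $L(h')$ is larger. The shift property, Lemma 2 and the Cauchy–Schwarz inequality give
$$
\mathrm E\min\big(\max_be^L,\max_{b'}e^L\big)\le C\max_\pm\mathrm P\{L(\pm(h'-h))\ge0\}^{1/2}\le Ce^{-c(|h-h'|\tau_*/\tau)^\alpha}. \tag{A.21}
$$
Tile a large square by translates of $B$, and use the inequality $\max a_j\ge\sum a_j-\sum_{i<j}\min(a_i,a_j)$ for nonnegative $a_j$. It follows that $H(B)-|B|\Theta_\tau$ is at most the sum of (A.21) over the squares $b$ inside $B$ and $b'$ outside $B$. That sum is at most $CK$, proving (A.19).

For $\tau\le\tau_*$ and $K=\ell=1$, the same sum gives the upper bound in (3.6), which is trivial for $\tau>\tau_*$. Lemma 2 gives $\ell^2\Theta_\tau\le C$. Applying the inequality for $\max a_j$ to the single points of $K\ell\mathbb Z^2$, with $K$ a large constant, gives $(K\ell)^2\Theta_\tau\ge1/2$. This proves (3.5).

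For $h=(1,0)$,
$$
2\Theta_\tau\le H(\{0,h\})=2-\mathrm E\min(1,e^{L(h)})\le2-\tfrac12\big(\mathrm Ee^{L(h)/2}\big)^2,
$$
by the Cauchy–Schwarz inequality. With (A.20), this completes (3.6).

In Case I, $L$ is the sum of two independent random walks. Each is distributed as a walk $\xi_j$ with normal increments of mean $-a$ and variance $2a$. Since $\mathrm Ee^{\xi_j^+}=2\Phi(\sqrt{aj/2})$, the identity of Spitzer (1956) reads, for $0<z<1$,
$$
\sum_{k\ge0}z^k\,\mathrm E\max_{0\le j\le k}e^{\xi_j}
=\exp\sum_{j\ge1}\frac{z^j}j\mathrm Ee^{\xi_j^+}
=(1-z)^{-2}\exp\Big\{-2\sum_{j\ge1}\frac{z^j}j\Phi(-\sqrt{aj/2})\Big\}.
$$
The coefficients increase, so Karamata's Tauberian theorem gives $k^{-1}\mathrm E\max_{j\le k}e^{\xi_j}\to a\nu(\sqrt{2a})$. Squaring yields (3.7). ∎

### A.6. Poisson approximation

Regard windows as points $(s,t)\in\mathbb Z^2$, and put $\lambda(S)=\sum_{J\in S}p_{|J|}\Theta_{|J|}$. Fix a large integer $K$. Below, $c$ and $C$ do not depend on $K$, although the $o(1)$ terms may.

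*Cells and blocks.* Layer $j$ consists of the $J\in\mathcal D$ with $2^j\le|J|<2^{j+1}$. Put $\ell_j=\lceil2^j/\tau_*\rceil$. The *cells* of the layer are its nonempty intersections with the squares of a grid of mesh $\ell_j$.

If $2^j<\tau_*/K$, the cells are single windows, and each is called a *regular block*. Otherwise the *blocks* are the nonempty intersections of the layer with the squares of the coarser grid of mesh $K\ell_j$, and a block is *regular* if it is a whole square. In the latter layers $\ell_j\le(K+1)2^j/\tau_*$.

Every block satisfies (A.5) about each of its windows, and every cell does so with $\delta=2/\tau_*$. Choose a base window in each cell $b$ and block $B$, and let $p_b$ and $p_B$ be the corresponding values of $p_\tau$. By (A.3), $p_\tau$ is asymptotically constant on each block.

For a regular square block, apply (A.14), (A.19) and (3.5) about each of its windows, and average. For a single window in a layer with $2^j<\tau_*/K$, use (3.6). For all regular blocks we obtain
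$$
\mathrm P(\mathcal A_B)=\{1+O(1/K)+o(1)\}\lambda(B),\qquad\sum_{b\subset B}p_b\asymp\lambda(B). \tag{A.22}
$$
For any cells $b,b'$ with base windows $J,J'$, (A.15) gives
$$
\mathrm P(\mathcal A_b)\le Cp_b,\qquad\mathrm P(\mathcal A_b\cap\mathcal A_{b'})\le C(p_b+p_{b'})e^{-cn\,d(J,J')^\alpha}. \tag{A.23}
$$

*Irregular blocks.* Fix a large $Q$. For an irregular block $B$ in layer $j$, let $S_B$ be the set of windows of $\mathcal D$ within distance $r=Q\ell_j$ of its base window, whose length we call $\tau$. Note that $r=o(\tau)$, and so $r=o(T_1-T_0)$.

We have $|S_B|\ge cr^2$. Indeed, if $\tau\ge T_0+r$, each endpoint can be moved inward by up to $r/2$. Otherwise $\tau+r\le T_1$, and there is room at least $r/2$ on one side, say the right. All displacements $0\le u\le v\le r/2$ are then allowed. By (A.3) and (3.5), $\lambda(S_B)\ge cQ^2p_B$.

The square of an irregular block meets one of the lines bounding its layer, and $S_B$ meets only that layer and the adjacent ones. Hence each window lies in at most $CQ$ of the sets $S_B$. It follows that $\sum_Bp_B\le C\lambda/Q$, the sum being over irregular blocks. Since $Q$ is arbitrary and a block has at most $K^2$ cells, the irregular blocks contribute $o(\lambda)$, both to $\lambda$ and to the probability.

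*Long windows.* Suppose there are layers with $2^j>n^3T_0$. By (A.3), $p_\tau$ is asymptotically equal to a common value $p$ for $\tau\ge n^2T_0$. By (3.5), those layers contribute at most $CTp\tau_*^2/(n^3T_0)$ to $\lambda$. The lengths in $[n^2T_0,2n^2T_0]$ contribute at least $cTp\tau_*^2/(n^2T_0)$. So the long layers contribute $o(\lambda)$ to $\lambda$, and by (A.22) also to the probability.

*The remaining blocks.* Let $W$ count the remaining regular blocks $B$ for which $\mathcal A_B$ occurs. Then
$$
\lambda':=\mathrm EW=\lambda\{1+O(1/K)+o(1)\}.
$$
Call two blocks neighbors if they use a common observation. Each $\mathcal A_B$ is independent of the family of events belonging to its non-neighbors. Theorem 1 of Arratia, Goldstein and Gordon (1989) therefore gives
$$
|\mathrm P(W=0)-e^{-\lambda'}|\le(b_1+b_2)(1-e^{-\lambda'})/\lambda'. \tag{A.24}
$$
Here $b_1$ is the sum of $\mathrm P(\mathcal A_B)\mathrm P(\mathcal A_{B'})$ over neighboring pairs, and $b_2$ is the sum of $\mathrm P(\mathcal A_B\cap\mathcal A_{B'})$ over distinct neighboring pairs.

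There are $O(\log n)$ remaining layers, neighbors lie within distance $Cn^3T_0$, and $\ell_j\ge T_0/(2n^2)$. The neighbors of a block thus contain at most $Cn^{11}$ cells. By Lemma 1, $b_1\le C\lambda n^{11}e^{-cn}=o(\lambda)$.

By (A.23) and symmetry, $b_2\le C\sum_bp_b\Sigma_b$, where $\Sigma_b$ is the sum of $e^{-cn\,d(J,J')^\alpha}$ over the cells of the other neighboring blocks. The terms with $d(J,J')\ge1/4$ add up to $o(1)$. If $d(J,J')<1/4$ and $J'=J+h$, then the two windows lie in the same or adjacent layers, and $d(J,J')\ge|h|/(2|J|)$. For $J$ in layer $j$ this gives
$$
n\,d(J,J')^\alpha\ge c(|h|\tau_*/|J|)^\alpha\ge c(|h|/\ell_j)^\alpha .
$$
For $k\ge1$, at most $Ck^2$ of these cells have $|h|\le k\ell_j$.

It follows that $\Sigma_b\le Ce^{-cK^\alpha}+o(1)$ in the layers with $2^j<\tau_*/K$. In a square block, $\Sigma_b\le Ce^{-ck^\alpha}+o(1)$ if $k$ cells separate $b$ from the boundary, and there are at most $4K$ such $b$ for each $k\ge0$. Since $\lambda(B)\ge cK^2p_B$ for a square block, we conclude that $b_2\le\lambda\{C/K+o(1)\}$.

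Now (A.24) gives $\mathrm P(W>0)=(1-e^{-\lambda})\{1+O(1/K)+o(1)\}$. Also
$$
\mathrm P(W>0)\le\mathrm P(\mathcal A_{\mathcal D})\le\min\{1,\ \mathrm P(W>0)+o(\lambda)\}.
$$
Consider separately subsequences on which $\lambda$ is bounded and on which $\lambda\to\infty$. Letting $K\to\infty$ proves (3.4). ∎

## Appendix B: Smooth scores without a density

Suppose the second alternative in (C3) holds, so that we are in Case I. The density was used in that case at three points, and we replace each argument.

*Relations (A.2) and (A.4).* Let $\phi$ and its first three derivatives be bounded by $b(1+|z|)^re^{\theta'g}$. Replace the observations one at a time by normal variables, and bound the Taylor remainders by (A.1). This gives
$$
\Big|\mathrm E\phi(Z_\tau)-\int\phi\varphi\Big|\le C_rb\,\tau^{-1/2}. \tag{B.1}
$$
Taking $\phi=g^je^{\vartheta g}$ for $j=0,1,2$ proves (A.4).

Now let $\phi=e^{\vartheta g}$. Its derivatives of orders one to five are bounded by $C\vartheta(1+|z|)^re^{\theta'g}$. Expanding $Z_{\tau+1}=(\sqrt\tau Z_\tau+y)/\sqrt{\tau+1}$ about $Z_\tau$ gives
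$$
\mathrm E\phi(Z_{\tau+1})-\mathrm E\phi(Z_\tau)=(2\tau)^{-1}\mathrm E\{\ddot\phi(Z_\tau)-Z_\tau\dot\phi(Z_\tau)\}+O(\vartheta\tau^{-3/2}).
$$
Since $\int(\ddot\phi-z\dot\phi)\varphi=0$, (B.1) shows that the right side is $O(\vartheta\tau^{-3/2})$. Summation proves (A.2).

*Relations (A.12) and (A.13).* The integral in the proof of (A.12) tends to zero in probability because $\dot g$ is continuous. Write $Z=U+e_0$, where $U$ is independent of $\mathcal E$ and asymptotically standard normal, and $e_0\to0$ in probability. By continuity and (A.1), replacing $Z$ by $U$ in $\dot g(Z)^2e^{\vartheta g(Z)}$ causes an error that tends to zero in $L^{q'}(\mathrm P)$ for $1<q'<q$. Hölder's inequality and independence then give (A.13).

*Lemma 4.* There is an interval on which $\dot g$ has constant sign and $|\dot g|\ge c$. The variable $U$ in that lemma lies in its middle third with probability at least $c$. If also $|Z'|,|Z''|\le A$ and $|Z'-Z''|\ge1$, then for small $\delta_0$ the squared difference of scores is at least $c\delta$, as required. ∎
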